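# GOLDSTEIN LINE SEARCHES FOR SUCCESSIVE QUADRATIC PROGRAMMING WITH ARBITRARILY LARGE PENALTY PARAMETERS

Claude

*Autonomous unpublished manuscript*

## Abstract

In Successive Quadratic Programming (SQP) the search direction does not depend on the penalty parameter, and raising this parameter never destroys descent. We ask whether it can nevertheless be raised too fast for convergence. The answer depends on the stepsize rule.

We assume locally Lipschitz gradients, solvable subproblems, bounded iterates and multipliers, and bounded, uniformly positive definite matrices. Let the objective be linear, which can be arranged by adding a variable, and let $\alpha_i$ be any nondecreasing sequence of positive penalty parameters giving sufficient descent. With Goldstein's two-sided rule, every accumulation point is a Kuhn-Tucker point, however fast $\alpha_i$ grows. With Armijo backtracking, the same guarantee holds if and only if $\sum\alpha_i^{-1/2}=\infty$ for the augmented Lagrangian of Cuthrell and Biegler, and if and only if $\sum\alpha_i^{-1}=\infty$ for Han's exact penalty function. A nonlinear objective may be kept at the price of one more test.

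For feasible convex programs and Han's function, the Goldstein result needs neither bounded multipliers nor a constraint qualification. In that setting, backtracking can converge to a nonoptimal point even with the usual multiplier-based parameter.

## 1. INTRODUCTION

Consider the nonlinear program

$$\min f(x)\quad\text{s.t.}\quad g(x)\le0,\quad h(x)=0,\qquad x\in R^n. \tag{1.1}$$

An SQP iteration in the manner of Han (1977) and Powell (1978) starts from a point $x^i$, multiplier estimates $y^i=(u^i,v^i)$ with $u^i\ge0$, and a symmetric positive definite matrix $B^i$. It has three steps.

1) Find the solution $d^i$ and multipliers $\bar y^i=(\bar u^i,\bar v^i)$ of the quadratic program (QP)

$$\min_d\ \nabla f(x^i)^Td+\tfrac12d^TB^id\quad\text{s.t.}\quad g(x^i)+\nabla g(x^i)^Td\le0,\quad h(x^i)+\nabla h(x^i)^Td=0.$$

If $d^i=0$, stop at a Kuhn-Tucker point.

2) Choose the penalty parameter $\alpha_i$ of a line search function.

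3) Choose a stepsize $\lambda_i\in(0,1]$, and set $x^{i+1}=x^i+\lambda_id^i$ and $y^{i+1}=y^i+\lambda_i(\bar y^i-y^i)$.

Cuthrell and Biegler (1983) proposed an augmented Lagrangian for step 3. They stressed that the QP does not involve $\alpha$, so that $\alpha$ is free to be adjusted to keep the iterates near feasibility. Their convergence theorem is stated with only a lower bound on $\alpha$, although its proof treats $\alpha$ as fixed. They also saw values of $10^{15}$ and more with the rule of Schittkowski (1981), and associated these values with failures.

This raises a question. **In exact arithmetic, can a penalty parameter grow too fast for SQP to converge?**

The theories known to us control $\alpha$ through its update. Han (1977) fixes it. Later analyses commonly prove that it stays bounded, a recent example being Goyens and Feppon (2026). Curtis and Nocedal (2008) allow an interval of values, and Gomes, Maciel and Martínez (1999) allow controlled nonmonotonicity. Schittkowski (1981) and Gill et al. (1992) admit unbounded parameters, but only those produced by their own rules.

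In robust SQP methods (Burke and Han (1989), Burke, Curtis and Wang (2014), Berahas et al. (2021)), a diverging penalty leads to conclusions about the constraints rather than the objective. Facchinei et al. (2021) remove the parameter from the algorithm by prescribing stepsizes with a divergent sum.

We leave the growth of $\alpha_i$ unrestricted. Under the assumptions listed in the abstract, the stepsize rules of Armijo (1966) and Goldstein (1965), which are normally interchangeable, then behave differently. Goldstein's rule converges for every rate of growth. Backtracking on the augmented Lagrangian is safe for $\alpha_i\sim i^2$ but can fail for $\alpha_i\sim i^{2.01}$. We know of no earlier convergence theorem for unrestricted growth, nor of this sharp threshold.

Section 2 defines the line searches and explains the difference between them. Section 3 proves the convergence theorems and the sharpness of the threshold. Section 4 gives a stepsize algorithm, and Section 5 works out three illustrations. The last section states conclusions and limitations.

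## 2. LINE SEARCH FUNCTIONS AND STEPSIZE RULES

We omit the iteration index where possible. Let $z=(x,y)$, $s=(d,\bar y-y)$ and $c(x)=(g(x)_+,h(x))$. We treat together two functions of the form

$$M(z,\alpha)=A(z)+\frac\alpha p\,\theta(x)^p .$$

| Function | $p$ | $\theta$ | $A$ | $D$ |
|---|---|---|---|---|
| Han | 1 | $\lVert c\rVert_1$ | $f$ | $-\nabla f^Td$ |
| Cuthrell-Biegler | 2 | $\lVert c\rVert_2$ | $f+y^Tc$ | $-\nabla f^Td-(\bar y-2y)^Tc$ |

The predicted rate of decrease of $M$ along $s$ is $\Delta=D+\alpha\theta^p$. Fix $\nu\in(0,1)$. We call $\alpha$ *admissible* if it gives sufficient descent:

$$\Delta\ge\nu\,(d^TBd+\alpha\theta^p). \tag{2.1}$$

The Kuhn-Tucker conditions of the QP give

$$-\nabla f^Td=d^TBd-\bar u^Tg-\bar v^Th\ \ge\ d^TBd-\bar y^Tc. \tag{2.2}$$

Hence every sufficiently large $\alpha$ is admissible, also when $\theta=0$. For $p=1$ it suffices that $\alpha\ge\|\bar y\|_\infty/(1-\nu)$.

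Put $\varphi(\lambda)=M(z+\lambda s,\alpha)$ and

$$r(\lambda)=\frac{\varphi(0)-\varphi(\lambda)}{\lambda\Delta}.$$

Fix $\delta\in(0,\frac12)$, $\delta'\in(\delta,1)$ and $\tau\in(0,1)$. The two rules are:

- **Backtracking.** Take the largest $\lambda\in\{1,\tau,\tau^2,\dots\}$ with $r(\lambda)\ge\delta$.
- **Goldstein's rule.** Take $\lambda=1$ if $r(1)\ge\delta$. Otherwise take any $\lambda\in(0,1)$ with $\delta\le r(\lambda)\le\delta'$.

The following picture motivates the proofs. When $\alpha$ is enormous, the line search sees only the violation $\theta$. A step removes about $\lambda\theta$ of violation, and curvature adds $O(\lambda^2)$. Steps of order $\theta$ are therefore acceptable for every $\alpha$, and the iteration can stall only if $\theta\to0$ while $\sum\lambda_i<\infty$. This requires $\theta$ to fall faster than predicted. Backtracking accepts such steps, whereas the inequality $r\le\delta'$ excludes them.

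A large $\alpha$ can also hide the curvature of $f$. To measure this curvature, define

$$r_f(\lambda)=1-\frac{f(x+\lambda d)-f(x)-\lambda\nabla f^Td}{\lambda\,d^TBd}.$$

The *guarded* form of either rule uses $\min(r,r_f)$ in place of $r$. **If $f$ is linear or concave, then $r_f\ge1$, and the guarded and plain rules coincide.** Any problem can be given a linear objective by minimizing a new variable $x_0$ subject to $f(x)\le x_0$.

## 3. CONVERGENCE WITH UNRESTRICTED PENALTY PARAMETERS

We consider an infinite run and assume throughout that:

- $f$, $g$ and $h$ have locally Lipschitz gradients;
- every QP is solvable and $\{x^i\}$ is bounded;
- $\underline\beta I\preceq B^i\preceq\bar\beta I$ for some $\underline\beta,\bar\beta>0$;
- every $\alpha_i$ is admissible and at least $\alpha_{\min}>0$.

We also assume one of the following.

**(R)** The multipliers $\bar y^i$ are bounded, and $p=1$ or $2$.

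**(C)** The functions $f,g_j$ are convex, $h$ is affine, the feasible set $F$ is nonempty, and $p=1$.

We call a point *stationary* if it is a Kuhn-Tucker point in case (R), or a global minimizer in case (C). The letter $K$ denotes constants that may change from line to line. They do not depend on $i$, on $\lambda$, or on how large the $\alpha_i$ are.

The first lemma collects standard estimates.

**Lemma 3.1**

At every iteration, and for $0<\lambda\le1$:

a) $\|d\|\le K$ and $\theta\le K\|d\|$.

b) $\theta(x+\lambda d)\le(1-\lambda)\theta+K\lambda^2$, $\ A(z+\lambda s)\le A(z)-\lambda D+K\lambda^2$, and $r_f(\lambda)\ge1-K\lambda$.

c) Both $-\nabla f^Td$ and $D$ are at least $d^TBd-e$. Here $e=K\theta$ in case (R) and $e=K\operatorname{dist}(x,F)$ in case (C). In both cases $e\to0$ as $\theta\to0$, uniformly in $i$.

d) If $x^i\to x^*$ and $d^i\to0$ along a subsequence, then $x^*$ is stationary.

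*Proof*

In case (R), the equation $Bd=-\nabla f-\nabla g\,\bar u-\nabla h\,\bar v$ bounds $d$. Each $y^i$ is a convex combination of $y^0$ and earlier QP multipliers, so $\{y^i\}$ is bounded. Part c) then follows from (2.2). Part d) follows by taking limits in the Kuhn-Tucker conditions of the QP.

In case (C), for any $\hat x\in F$ the vector $\hat x-x$ is feasible for the QP. Thus

$$(\nabla f+Bd)^T(\hat x-x-d)\ge0.$$

A fixed $\hat x$ gives $d^TBd\le K(1+\|d\|)$, which bounds $d$. The point $\hat x$ nearest to $x$ gives c), and the uniformity follows by compactness. Convexity of $f$ also gives

$$f(x)-f(\hat x)\le\nabla f^T(x-\hat x)\le K_{\hat x}\|d\|. \tag{3.1}$$

In both cases the linearized constraints give $\theta\le K\|d\|$. Together with (3.1), this proves d) in case (C).

The linearized constraints also give

$$g_j(x+\lambda d)_+\le(1-\lambda)g_j(x)_++K\lambda^2,\qquad \|h(x+\lambda d)-(1-\lambda)h(x)\|\le K\lambda^2,$$

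and hence the first bound in b). For $p=2$ we have $u+\lambda(\bar u-u)\ge0$, so

$$(y+\lambda(\bar y-y))^Tc(x+\lambda d)\le y^Tc+\lambda(\bar y-2y)^Tc+K\lambda^2 .$$

The rest of b) follows from $f(x+\lambda d)\le f+\lambda\nabla f^Td+K\lambda^2\|d\|^2$. ∎

Part a) of the next lemma is of a familiar type when $p=1$; compare Lemma 3.7 of Oztoprak and Byrd (2026). Part b) is the property that distinguishes Goldstein's rule.

**Lemma 3.2**

For each $\epsilon>0$ there are $\omega,\eta>0$, independent of $\alpha$, with the following properties. If $\|d\|\ge\epsilon$, $0<\lambda\le1$ and $r(\lambda)\le\delta'$, then:

a) $\lambda\ge\omega\,(\theta+\alpha^{-1/p})$.

b) If also $\lambda\le\eta$, then $\theta(x+\lambda d)>\exp(-2\lambda)\,\theta(x)$. In particular, the new point is infeasible.

*Proof*

Since $\theta$ is bounded, Lemma 3.1b) gives, for either value of $p$,

$$\varphi(\lambda)-\varphi(0)\le-\lambda\Delta+K\lambda^2\left[1+\alpha(\theta+\lambda)^{p-1}\right]. \tag{3.2}$$

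The left side is at least $-\delta'\lambda\Delta$. By (2.1) and $\|d\|\ge\epsilon$, there is thus an $\omega_1>0$ with

$$\omega_1(1+\alpha\theta^p)\le\lambda\left[1+\alpha(\theta+\lambda)^{p-1}\right].$$

Let $\ell=\theta+\alpha^{-1/p}$. Then $\ell\le K$ and $\alpha\ell^p\le2(1+\alpha\theta^p)$. If $\lambda\le\ell$, the right side above is at most

$$\frac\lambda\ell\,(\ell+2\alpha\ell^p)\le K\frac\lambda\ell\,(1+\alpha\theta^p).$$

This proves a) with $\omega=\min(1,\omega_1/K)$.

Now let $\lambda\le\eta$. By a), $\theta\le\eta/\omega$. For small $\eta$, Lemma 3.1c) therefore gives $D\ge\frac12\underline\beta\epsilon^2$. From $r(\lambda)\le\delta'$ and the bound on $A$,

$$-\delta'\lambda(D+\alpha\theta^p)\le-\lambda D+K\lambda^2+\frac\alpha p\left[\theta(x+\lambda d)^p-\theta^p\right].$$

Rearranging gives

$$\frac\alpha p\left[\theta(x+\lambda d)^p-(1-p\delta'\lambda)\theta^p\right]\ge\lambda\left[(1-\delta')D-K\lambda\right].$$

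The right side is positive for small $\eta$. The bracket on the left is then positive, whatever the value of $\alpha$. Finally, $1-p\delta'\lambda\ge\exp(-2p\lambda)$ for $\lambda\le\frac14$. ∎

**Theorem 3.1**

Suppose the stepsizes are chosen by

i) Goldstein's rule, or

ii) backtracking, with $\sum\alpha_i^{-1/p}=\infty$.

The rule may be plain or guarded, and $\{\alpha_i\}$ need not be monotone. If $\{x^i\}$ converges, its limit is stationary.

*Proof*

Suppose the limit is not stationary. By Lemma 3.1d), $\|d^i\|\ge\epsilon>0$ for large $i$. Since $\lambda_id^i\to0$, we have $\lambda_i\to0$.

By Lemma 3.1b), $r_f>\delta'$ at all small stepsizes. So for large $i$ we have $r(\lambda_i)\le\delta'$ in case i) and $r(\lambda_i/\tau)<\delta$ in case ii). In both cases Lemma 3.2a) gives

$$\lambda_i\ge\tau\omega\,(\theta_i+\alpha_i^{-1/p}). \tag{3.3}$$

Thus $\theta_i\to0$. By Lemma 3.1b) and c), eventually

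$$A(z^{i+1})\le A(z^i)-\tfrac12\underline\beta\epsilon^2\lambda_i.$$

Since $A(z^i)$ is bounded, $\sum\lambda_i<\infty$. In case ii) this contradicts (3.3).

In case i), Lemma 3.2b) applies at all late iterations. It yields an index $j$ with $\theta_j>0$ and

$$\theta_i\ge\theta_j\exp\Big(-2\sum_{k\ge j}\lambda_k\Big)>0\qquad\text{for all } i\ge j.$$

This contradicts $\theta_i\to0$. ∎

We now drop the assumption that the iterates converge. The values $M(z^i,\alpha_i)$ need not decrease or even stay bounded, so we construct a function that is almost insensitive to increases in $\alpha$. Like the "ghost penalty" of Facchinei et al. (2021), it appears only in the proof.

**Lemma 3.3**

Assume (R), let $\{\alpha_i\}$ be nondecreasing, and let every step satisfy $\min(r,r_f)\ge\delta$. Then $\sum\lambda_i\|d^i\|^2<\infty$.

*Proof*

A superscript $+$ denotes a value after the step, with $\alpha$ unchanged. By Lemma 3.1c) and (2.1), the two tests give

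$$f^+-f\le-\lambda(\delta\,d^TBd-e),\qquad M^+-M\le-\delta\nu\lambda\,(d^TBd+\alpha\theta^p). \tag{3.4}$$

Here $e=K\theta$. Choose $R\ge\max\{K/(\delta\nu),\,4\sup\|y^i\|\}$ and put $\Pi=M-f$. Combining the inequalities (3.4) with weights $1-t$ and $t$, where $t\in[0,1]$, we get

$$f^+-f+t(\Pi^+-\Pi)\le-\delta\nu\lambda\,d^TBd\qquad\text{if } t=1\text{ or } t\alpha\theta^{p-1}\ge R. \tag{3.5}$$

For $p=1$, let $W=f+\min(\alpha,R)\,\theta$ and $t=\min(1,R/\alpha)$. By (3.5), each step lowers $W$ by at least $\delta\nu\lambda\,d^TBd$. All increases of $\alpha$ together raise $W$ by at most $R\sup\theta_i$. Since $W$ is bounded below, the lemma follows.

For $p=2$, let

$$W(z,\alpha)=f+\frac{\chi(\alpha\Pi)}\alpha,\qquad \chi(S)=\begin{cases}S,&S\le R^2,\\ 2R\sqrt S-R^2,&S\ge R^2.\end{cases}$$

The function $\chi$ is concave and continuously differentiable, with $0<\chi'\le1$. Write $\xi=\alpha\theta$ and

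$$S=\alpha\Pi=\alpha y^Tc+\tfrac12\xi^2,\qquad\text{where } |\alpha y^Tc|\le R\xi/4 .$$

If $\xi\le R$, then $S\le R^2$. If $\xi>R$, then $\xi^2/4\le S\le\xi^2$.

Take $t=\chi'(S)$. Either $t=1$, or $S>R^2$ and $t\xi=R\xi/\sqrt S\ge R$. By concavity, $W^+-W$ is at most the left side of (3.5). So each step again lowers $W$ by at least $\delta\nu\lambda\,d^TBd$.

It remains to vary $\alpha$ with $z$ fixed. Where $S\le R^2$ we have $\xi\le2R$, so

$$\frac{\partial W}{\partial\alpha}=\frac{\theta^2}2\le\frac{2R^2}{\alpha^2}.$$

Where $S>R^2$ we have $W=f+2R\,(y^Tc/\alpha+\theta^2/2)^{1/2}-R^2/\alpha$, so

$$\frac{\partial W}{\partial\alpha}=\frac1{\alpha^2}\Big(R^2-\frac{R\,\alpha y^Tc}{\sqrt S}\Big)\le\frac{3R^2}{2\alpha^2}.$$

All increases of $\alpha$ together therefore raise $W$ by at most $2R^2/\alpha_0$. Finally, $W\ge f-|y^Tc|$ is bounded below. ∎

**Theorem 3.2**

Let $\{\alpha_i\}$ be nondecreasing. Let the stepsizes be chosen by i) or ii) of Theorem 3.1, in guarded form unless $f$ is linear or concave. Then every accumulation point of $\{x^i\}$ is stationary.

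*Proof*

Suppose first that $\sum\lambda_i\|d^i\|^2<\infty$. Lemma 3.3 gives this in case (R). In case (C) with bounded $\alpha_i$, it follows by summing the second inequality of (3.4), because $\sum(\alpha_{i+1}-\alpha_i)\theta_{i+1}<\infty$.

Let $x^*$ be a nonstationary accumulation point. By Lemma 3.1d), there are a ball $U$ about $x^*$ and an $\epsilon>0$ such that $\|d^i\|\ge\epsilon$ for all large $i$ with $x^i\in U$. For these $i$,

$$\|x^{i+1}-x^i\|\le\lambda_i\|d^i\|^2/\epsilon.$$

So the steps that start in $U$ have finite total length. After a late enough visit close to $x^*$, the sequence cannot leave $U$, and it converges to $x^*$. This contradicts Theorem 3.1.

There remains case (C) with $\alpha_i\to\infty$. The inequalities (3.4) still hold, with $e=K\operatorname{dist}(x,F)$. We use the standard scaled function

$$\Phi_i=\frac{f(x^i)-\inf_jf(x^j)}{\alpha_i}+\theta_i\ \ge 0,$$

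which satisfies $\Phi_{i+1}\le\Phi_i-\delta\nu\lambda_i\theta_i$. Hence $\theta_i$ converges and $\sum\lambda_i\theta_i<\infty$. If $\lim\theta_i>0$, Lemmas 3.1a), 3.1b) and 3.2a) would bound $\lambda_i$ away from zero, which is impossible. So $\theta_i\to0$ and $e_i\to0$.

Fix $\hat x\in F$ and $\epsilon>0$. Call iteration $i$ *high* if $f(x^i)\ge f(\hat x)+\epsilon$. By (3.1) and (3.4), every late high iteration lowers $f$ by at least a fixed multiple of $\lambda_i$. If all late iterations were high, then $\sum\lambda_i<\infty$, and $x^i$ would converge to a nonoptimal point, contrary to Theorem 3.1.

Thus infinitely many iterations are not high. Each of these raises $f$ by at most $e_i$, and the late high iterations lower it. It follows that $\limsup f(x^i)\le f(\hat x)+\epsilon$. Since $\hat x$ and $\epsilon$ were arbitrary, every accumulation point is optimal. ∎

**Remark 3.1**

Lemma 3.2 also bounds the rate of escape from a stall. Consider $N$ consecutive plain Goldstein steps with $\|d\|\ge\epsilon$ and $\lambda\le\eta$, numbered from zero. Let $T_j$ be the sum of the first $j$ stepsizes. Then $\lambda_j\ge\omega\theta_0\exp(-2T_j)$, so each step increases $\exp(2T_j)$ by at least $2\omega\theta_0$. Hence

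$$T_N\ge\tfrac12\log(1+2\omega\theta_0N)$$

for all penalty parameters. This is the logarithmic progress that (3.3) guarantees for backtracking at the critical growth $\alpha_i\sim i^p$.

### Sharpness of the Condition for Backtracking

We need two formulas. If $b^Td>0$, the BFGS matrix

$$B(d,b)=I-\frac{dd^T}{d^Td}+\frac{bb^T}{b^Td}$$

is positive definite, depends continuously on $(d,b)$, and maps $d$ to $b$.

If $\theta>0$ and $w=\alpha\theta^p$, then

$$r(\mu)=\frac{a(\mu)+w\,r_\infty(\mu)}{D+w}, \tag{3.6}$$

where

$$a(\mu)=\frac{A(z)-A(z+\mu s)}\mu,\qquad r_\infty(\mu)=\frac{1-(\theta(x+\mu d)/\theta)^p}{p\mu}.$$

Note that $\theta(x+\mu d)\ge(1+\mu)\theta$ implies $r_\infty(\mu)\le-1$.

**Theorem 3.3**

Let $p\in\{1,2\}$, $\delta$, $\tau$ and $\epsilon>0$ be given. Let $\{\alpha_i\}$ be any positive nondecreasing sequence with $\sum\alpha_i^{-1/p}<\infty$. For all sufficiently large $\kappa$, the problem

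$$\min\ -x_1\quad\text{s.t.}\quad x_1\le2,\quad \kappa x_3+\kappa^2x_1x_2=0 \tag{3.7}$$

has a starting point and matrices with $\|B^i-I\|\le\epsilon$ for which:

a) all QP multipliers vanish and every $\alpha_i$ is admissible;

b) backtracking converges to a point that is not a Kuhn-Tucker point;

c) every step also satisfies the curvature condition $\varphi'(\lambda)\ge\delta'\varphi'(0)$ of Wolfe (1969).

*Proof*

The two constraint gradients are independent everywhere, and every Kuhn-Tucker point has $x_1=2$. Put

$$H=x_3+\kappa x_1x_2,\qquad E=|H|,\qquad q=\tau^2,\qquad\gamma_i=\kappa^{-1}\alpha_i^{-1/p}.$$

Start at $x^0=(0,0,2\gamma_0)$ with $y^0=0$. At each iteration we choose a number $\sigma$ and set

$$d=(1,\ \sigma/\kappa,\ -H-\kappa x_2-\sigma x_1),\qquad B=B(d,-\nabla f).$$

As long as $x_1\le1$, this $d$ satisfies the linearized constraints and solves the QP with zero multipliers. Hence $A=f$, $a(\mu)=D=d^TBd=1$, and every $\alpha$ is admissible. Moreover,

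$$H(x+\mu d)=(1-\mu)H+\sigma\mu^2,\qquad w=(E/\gamma_i)^p.$$

We shall verify by induction that

$$x_1\le1,\qquad E\ge\gamma_i,\qquad\sqrt E\le\min\{(1-q)/2,\ q^2\}. \tag{3.8}$$

In particular $w\ge1$, so $r_\infty\le-1$ implies $r\le0$. We describe the step for $H>0$. For $H<0$, reverse the sign of $\sigma$.

*Long step, used if $E>2\gamma_i/q$.* Let $\lambda$ be the power of $\tau$ in $(\tau\sqrt E,\sqrt E\,]$, and let

$$\sigma=-(1-\lambda+q)E/\lambda^2.$$

Then $|\sigma|\le2/q$ and $H(x+\lambda d)=-qE$. So $r_\infty(\lambda)\ge(1-q)/(2\lambda)\ge1$, and $\lambda$ is acceptable.

For $\lambda/\tau\le\mu\le1$ we have $|\sigma|\mu^2\ge2E$, and so $H(x+\mu d)\le-(1+\mu)E$. Every longer trial is therefore rejected. The derivative of $H(x+\mu d)$ at $\mu=\lambda$ is at most $-2qE/\lambda$. Hence $\varphi'(\lambda)\ge-1+2q^2/\lambda>0$, which gives c).

*Short step, used otherwise.* Let $\lambda$ be the power of $\tau$ in $(\tau E,E\,]$. The choice $\sigma=0$ gives $r(\lambda)\ge\frac12$. The choice $\sigma=2E/\lambda$ gives $H(x+\lambda d)=(1+\lambda)E$, and hence $r(\lambda)\le0$. Take an intermediate $\sigma$ with $r(\lambda)=\delta$. Then $0<\sigma\le2/q$, and the new value of $E$ lies between $(1-\lambda)E$ and $(1+\lambda)E$.

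On $[0,1]$ the function $H(x+\mu d)$ is positive and strictly convex. Thus $\varphi$ is strictly convex and $r$ is strictly decreasing, so every longer trial is rejected. Convexity also gives $\varphi'(\lambda)\ge-\delta\Delta=\delta\varphi'(0)$, which implies c).

*Induction.* The short stepsizes sum to at most $(2/q)\sum\gamma_i=O(1/\kappa)$, which is below $\frac12$ for large $\kappa$. Any collection of short steps thus changes $E$ by a factor between $\frac12$ and $2$.

Initially $E=2\gamma_0$, and after a long step at iteration $j$ we have $E>2\gamma_j$. Since $\gamma_i$ is nonincreasing, $E_i\ge\gamma_i$ at every iteration.

After $k$ long steps, $E\le4q^k\gamma_0$. The long stepsizes therefore sum to at most $2\sqrt{\gamma_0}/(1-\tau)$. Consequently $E$, $x_1$, $\kappa x_2$ and all partial sums of the $\lambda_i$ are $O(\kappa^{-1/2})$, uniformly in $i$. This establishes (3.8) for large $\kappa$.

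The same bounds give $d^i=(1,0,0)+O(\kappa^{-1/2})$, so $\|B^i-I\|\le\epsilon$ for large $\kappa$. Since $\sum\lambda_i<\infty$, the iterates converge, and their limit has $x_1\le1$. ∎

Theorems 3.2 and 3.3 together answer our question.

**Corollary 3.1**

Fix a positive nondecreasing sequence $\{\alpha_i\}$. Consider all runs with this sequence, on problems with a linear objective, that satisfy (R) and the standing assumptions. Goldstein's rule produces only Kuhn-Tucker accumulation points in all such runs. Backtracking does so if and only if $\sum\alpha_i^{-1/p}=\infty$.

**Remark 3.2**

Exact minimization can fail as well. In (3.7) take $p=2$, $\kappa=1$ and $x^0=(0,0,\frac1{16})$. Use the directions and matrices above with $\sigma=-\operatorname{sign}H$. Then $H(x+\mu d)$ has a single zero $\mu_0$ in $[0,1]$, and $0<\mu_0<\sqrt E$.

As $\alpha\to\infty$, the minimizers of $\varphi$ on $[0,1]$ tend to $\mu_0$. They never equal it, because $\varphi'(\mu_0)=-1$. Choosing each $\alpha_i\ge\alpha_{i-1}$ large enough gives $\lambda_i\le\sqrt{E_i}$ and $0<E_{i+1}\le E_i/4$. The limit then has $x_1\le\frac12$.

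## 4. AN ALGORITHM FOR CHOOSING THE STEPSIZE

A backtracking code needs only a small change to obtain the Goldstein guarantee. Fix $\lambda_{\min}\in(0,1]$. For the guarded form, read $\min(r,r_f)$ for $r$ below.

a) Find $\lambda$ by backtracking.

b) If $\lambda\ge\lambda_{\min}$ or $r(\lambda)\le\delta'$, accept $\lambda$. Otherwise set $\lambda_-=\lambda$ and $\lambda_+=\lambda/\tau$.

c) Set $\lambda=(\lambda_-+\lambda_+)/2$. If $\delta\le r(\lambda)\le\delta'$, accept $\lambda$.

d) If $r(\lambda)>\delta'$, set $\lambda_-=\lambda$. Otherwise set $\lambda_+=\lambda$. Go to c).

Step a) terminates by (3.2) and Lemma 3.1b). The bisection terminates because $r$ is continuous on the initial interval, while $r(\lambda_-)>\delta'>\delta>r(\lambda_+)$ throughout.

With $\lambda_{\min}=1$ this procedure implements Goldstein's rule. Theorems 3.1 and 3.2 hold for any fixed $\lambda_{\min}>0$, because their proofs need $r\le\delta'$ only at arbitrarily small steps.

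In its plain form the procedure takes a full step exactly when the Armijo inequality allows one, so it adds no obstacle to fast local convergence. The guard, in contrast, may reject such a step. The reformulation with a linear objective makes the guard unnecessary.

## 5. ILLUSTRATIONS OF THE LINE SEARCH

In i) and ii) we take $\tau=\frac12$. In both, as in Theorem 3.3, the iterates approach the constraint boundary before they approach optimality. Leyffer (2003) found this symptom in a different method, where a bound in the subproblem causes it.

### i) Failure of backtracking with a constant matrix

Consider the circle problem often used to display the Maratos effect:

$$\min\ -x_1\quad\text{s.t.}\quad h(x)=x_1^2+x_2^2-1=0.$$

Let $y^0=0$ and $B^i=I$, which is the Hessian of the Lagrangian at the solution. Then

$$d=(1,0)-2\bar vx,\qquad \bar v=\frac{h+2x_1}{4\|x\|^2},\qquad h(x+\mu d)=(1-\mu)h+\mu^2\|d\|^2.$$

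In a small ball about $\hat x=(0.6,0.8)$ we have $0.63\le\|d\|^2\le0.65$, $\bar v>0$ and $0<d_1<1$. This ball contains no Kuhn-Tucker point.

Prescribe $\lambda_i=2^{-N-i}$ and write $h(x^i)=-\rho_i\lambda_i^2$. Start from $x^0=(1-\rho_0\lambda_0^2)^{1/2}\hat x$ with $\rho_0\in J=[0.8,0.9]$. For large $N$ we have $\lambda_0\le0.01$, and all iterates stay in the ball. Also,

$$\rho_{i+1}=4\left[(1-\lambda_i)\rho_i-\|d^i\|^2\right].$$

Thus $\rho_i=0.8$ gives $\rho_{i+1}<0.8$, and $\rho_i=0.9$ gives $\rho_{i+1}>0.9$. Each $\rho_i$ is continuous in $\rho_0$. Hence there are nested closed intervals $J_i\subset J$ that $\rho_i$ maps onto $J$. Choose $\rho_0$ in their intersection, so that $\rho_i\in J$ for all $i$.

Along this orbit $\theta_{i+1}\le\theta_i/3$, so $r_\infty(\lambda_i)\ge1$. For $2\lambda_i\le\mu\le1$ we have $\mu^2\|d\|^2\ge2\theta_i$. Hence $h(x+\mu d)\ge(1+\mu)\theta_i$ and $r_\infty(\mu)\le-1$.

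In (3.6), $a$ and $D$ are bounded. Let $\alpha_i\ge C\,4^{pi}$, with $C$ large enough to make $w$ dominate them. Then each $\alpha_i$ is admissible and backtracking selects exactly $\lambda_i$. For either line search function, the iterates converge to a nonstationary point.

### ii) Failure with the usual multiplier-based parameter

Rapid growth of $\alpha_i$ need not be the user's choice. Take $p=1$ and the convex program

$$\min\ -x_1\quad\text{s.t.}\quad x_1^2+x_2^2-1\le0,\quad x_3^2\le0.$$

Its solution is $(1,0,0)$, and Slater's condition fails. Let $(x_1,x_2)$, $(d_1,d_2)$ and $\lambda=\lambda_i$ follow the orbit in i), with $\bar u_1=\bar v$. Define the remaining quantities as follows.

| $i$ | $x_3$ | $d_3$ | $\bar u_2$ | $b$ |
|---|---|---|---|---|
| even | $\lambda/10$ | $-x_3/2$ | $5/\lambda$ | $(d_1,d_2,-1)$ |
| odd | $(1-\lambda)\lambda/5$ | $-3/20+\lambda/5$ | $0$ | $(d_1,d_2,0)$ |

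Substitution shows that $x^{i+1}=x^i+\lambda_id^i$, and that $(d,\bar u)$ solves the QP with $B=B(d,b)$. The vectors $d$ and $b$ are bounded and $b^Td\ge0.63$. So the matrices are bounded and uniformly positive definite.

Let $\alpha_i$ be any nondecreasing sequence with $\alpha_i\ge\|\bar u^i\|_\infty/(1-\nu)$, for instance the smallest one. Then $\alpha_i\ge5/(2\lambda_i)$ for all $i$.

At the iterates, $\theta=x_3^2$ and $\theta_{i+1}\le(1-\lambda_i/2)\theta_i$. Hence $r(\lambda_i)\ge\frac12$. For $2\lambda\le\mu\le1$,

$$\theta(x+\mu d)-\theta(x)\ge0.63\mu^2-0.9\lambda^2-0.04\lambda^2\ge\mu^2/3.$$

Since $\alpha\mu\ge5$, this gives $\varphi(\mu)-\varphi(0)\ge-\mu+\alpha\mu^2/3>0$. Backtracking therefore follows this orbit to a nonoptimal point.

By case (C) of Theorem 3.2, every bounded Goldstein run with such matrices and parameters converges to the solution or stops there.

### iii) Why a nonlinear objective needs the guard

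Consider

$$\min\ x_1^2\quad\text{s.t.}\quad(x_1^2+15)\,x_2=0.$$

Let $x^i=((-1)^i,4^{-i})$, $d^i=x^{i+1}-x^i$ and $y^0=0$. The linearized constraint holds, since $16x_2-4x_2-12x_2=0$. With $B^i=B(d^i,-\nabla f(x^i))$, the direction $d^i$ solves the QP with zero multiplier, and $D=d^TBd=4$. The standing assumptions and (R) hold.

A full step leaves $f$ unchanged, so

$$r(1)=\frac w{4+w}\cdot\frac{1-4^{-p}}p .$$

For $\alpha_i=24\,\theta_i^{-p}$ this exceeds $0.4$. If $\delta\le0.4$, both plain rules accept every full step. The iterates then accumulate at the nonstationary points $(\pm1,0)$. Thus the guard cannot simply be omitted from Theorem 3.2.

## Conclusions

Under the assumptions of Section 3, with a linear objective or the guard, Goldstein's rule allows a nondecreasing admissible penalty parameter to grow at any rate. In this sense the freedom to raise $\alpha$ that Cuthrell and Biegler emphasized is justified. With backtracking, the exact limit on that freedom is $\sum\alpha_i^{-1/p}=\infty$.

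These results concern convergence rather than efficiency. Large parameters may still make progress slow, and we have not considered rounding errors or run numerical tests. The matrices in our examples are constant or specially chosen, and are not generated by successive quasi-Newton updates. The examples do not show that the particular penalty updates of Cuthrell and Biegler or of Schittkowski fail.
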